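\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\bbR{\mathbb R}
\newcommand\cX{\mathcal X}
\newcommand\cY{\mathcal Y}
\newcommand\cH{\mathcal H}
\newcommand\cG{\mathcal G}
\newcommand\cD{\mathcal D}
\newcommand\eps{\varepsilon}
\newcommand\gf{\varphi}
\newcommand\dcov{\operatorname{dcov}}
\newcommand\dcor{\operatorname{dcor}}
\newcommand\diam{\operatorname{diam}}
\newcommand\conv{\operatorname{conv}}
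\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[1]{\langle#1\rangle}
\newcommand\dd{\,\mathrm d}
\newcommand\step[2]{\smallskip\noindent\emph{Step #1: #2.}}

\title[Stability of distance covariance]{On the metric spaces in which distance covariance is stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a change of distance, distance covariance characterizes independence in
every separable metric space. We determine the spaces in which this
characterization can be made stable, uniformly over all scales.

Let a fair bit decide which of two balls of radius $\eps$, with centres at
least a fixed multiple of $\eps$ apart, contains a random point. We show that a
kernel can be chosen for each $\eps$ so that the distance correlations of all
such pairs are bounded away from 0, uniformly in $\eps$, if and only if some
power of the metric has a bi-Lipschitz embedding into Hilbert space. For a
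Banach space this means that it is isomorphic to a subspace of $L^0$. Thus every
kernel fails on $C[0,1]$ and on $L^p[0,1]$, $p>2$.

In separable spaces that satisfy the condition, suitable distances do much more.
For every $\delta>0$, a dependence of given size between variables whose laws
are almost covered by $N$ and $M$ sufficiently small balls forces a distance
covariance of order at least $(NM)^{-1-\delta}$. This includes $\alpha$-distance
covariance in Hilbert spaces ($0<\alpha<2$, with finite $\alpha$ moments), where
the constants do not depend on the dimension and $\delta$ cannot be taken to be 0.

As a by-product, a metric space embeds quasisymmetrically into Hilbert space if
and only if every power $\theta\in(0,1/2)$ of its metric has a bi-Lipschitz
embedding there.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

\emph{Distance covariance} measures the dependence between two random variables
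through the distances between independent copies of them. It goes back to
Feuerverger \cite{Feu} and to Sz\'ekely, Rizzo and Bakirov \cite{SRB}, and in
Euclidean spaces it vanishes only for independent variables. Lyons \cite{Lyons}
extended this to metric spaces of strong negative type and showed that separable
Hilbert spaces are among them. Dehling et al.\ \cite{DMMST} and Janson
\cite{Janson} proved the same for the Hilbert distance raised to any power
$\alpha\in(0,2)$. Sejdinovic et al.\ \cite{SSGF} allowed arbitrary semimetrics
of negative type, and showed that one then obtains the kernel criteria of
Gretton et al.\ \cite{GBSS}.

We work in this last generality. Let $(X,Y)$ take values in $\cX\times\cY$,
where $\cX$ and $\cY$ are metric spaces; both metrics are denoted by $d$. A
\emph{kernel distance} on $\cX$ is a function
\begin{equation}\label{kd}
D(x,x')=\norm{\gf(x)-\gf(x')}^2,
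\end{equation}
where $\gf$ maps $\cX$ into a real Hilbert space. No relation between $D$ and
$d$ is assumed unless we say so.

\begin{definition}\label{Ddcov}
Let $D$ and $D'$ be kernel distances on $\cX$ and $\cY$, given by maps $\gf$ and
$\gf'$. Assume that $(X,Y)$ takes finitely many values, or else that the spaces
are separable, the maps are continuous and
$\E\norm{\gf(X)}^2+\E\norm{\gf'(Y)}^2<\infty$. Then
\begin{align}
\dcov_{D,D'}(X,Y)&:=4\bigl\lVert\E[\gf(X)\otimes\gf'(Y)]
 -\E\gf(X)\otimes\E\gf'(Y)\bigr\rVert^2,\label{dcov}\\
\dcor_{D,D'}(X,Y)&:=\frac{\dcov_{D,D'}(X,Y)}
 {\dcov_{D,D}(X,X)^{1/2}\dcov_{D',D'}(Y,Y)^{1/2}},
\end{align}
with $0/0:=0$. If $Y\in\{0,1\}$, we take $\gf'(y)=y$ and write $\dcor_D$.
\end{definition}

In Hilbert spaces, the choice $D=D'=d^\alpha$ with $0<\alpha<2$ gives the usual
$\alpha$-distance covariance $\dcov_\alpha$; see \cite[Section 7]{Janson}.

Once $D$ may be chosen freely, the characterization of independence puts no
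restriction on a separable metric space. Such a space is homeomorphic to a
bounded subset of $\ell^2$, and we may pull back the distance from there. (See
\cite{ZGD,TLX} for other constructions of kernels on general spaces.) However,
the numerical value of a measure of dependence is informative only if a
\emph{small} value means that the variables are \emph{nearly} independent, in
the sense of the given metric. The opposite implication is a continuity
property, studied in \cite[Section 4]{Janson}. An obstacle to the implication we
want appears in \cite[Example 6.10]{Janson}: independent noise in additional
coordinates lowers the distance covariance. We ask how far noise of small radius
can lower it. The simplest test case is the following.

\begin{definition}\label{Dsplit}
Let $A>2$ and $\eps>0$. A pair $(X,Y)$ is \emph{$(A,\eps)$-split} if $Y$ is
uniform on $\{0,1\}$, $X$ takes finitely many values, and there are
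$x_0,x_1\in\cX$ such that
\begin{equation}
d(x_0,x_1)\ge A\eps\qquad\text{and}\qquad d(X,x_Y)\le\eps\quad\text{a.s.}
\end{equation}
\end{definition}

Thus $Y$ is a function of $X$, and for large $A$ a sample of $X$ consists of two
tight clusters, one for each value of $Y$.

\begin{definition}\label{Dsnow}
A kernel distance $D$ has \emph{order} $\gamma>0$ if
\begin{equation}\label{order}
\Lambda^{-1}d^\gamma\le D\le\Lambda d^\gamma
\end{equation}
for some $\Lambda\ge1$. We say that $\cX$ has a \emph{Hilbertian snowflake} if
it carries a kernel distance of some order $\gamma$; in other words, if
$(\cX,d^{\gamma/2})$ has a bi-Lipschitz embedding into Hilbert space.
\end{definition}

In the first part of the paper (Section~\ref{Stwo}) we prove that the test case
determines the geometry. There are $A$ and $c>0$ such that, for every $\eps$,
some kernel distance gives correlation at least $c$ to all $(A,\eps)$-split
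pairs, \emph{if and only if} $\cX$ has a Hilbertian snowflake
(Theorem~\ref{T1}). The kernel distance may be unbounded or discontinuous, and
it may be tuned to $\eps$. It follows that on $C[0,1]$, and on $L^p[0,1]$ with
$p>2$, every kernel gives arbitrarily small correlation to some split pairs,
however large $A$ is. The theorem also identifies the metric spaces that embed
quasisymmetrically into Hilbert space (Corollary~\ref{Cqs}).

In the second part (Sections~\ref{Spart}--\ref{Sstab}) we show that a separable
space which passes the test with two balls passes it with any number of balls.
For suitable kernel distances of order $\gamma$, and every $\delta>0$, there is
a constant $A$ such that
\begin{equation}\label{intro}
\dcov_{D,D'}(X,Y)\ge A^{-1}r^{2\gamma}\eta^b(NM)^{-1-\delta}
\end{equation}
under the moment condition in Definition~\ref{Ddcov} (Theorem~\ref{T2}). Here
the joint law differs from the product law by mass more than $\eta$ at
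resolution $r$, and $N$ and $M$ balls of radius $r/A$ cover all but $\eta/16$ of
the laws of $X$ and $Y$. Nothing is assumed about the laws inside the balls. In
Hilbert spaces \eqref{intro} holds for $\dcov_\alpha$ itself, with $A$ depending
only on $\alpha$ and $\delta$, and $b$ only on $\alpha$. A version with bounded
kernel distances needs no moments.

In the third part (Section~\ref{Sopt}) we show that the exponent of $NM$ cannot
be improved, and that $\delta$ cannot be omitted.

In $\bbR^n$, kernel distances between measures have been compared with
Wasserstein and total variation distances by Modeste and Dombry \cite{MD}, Vayer
and Gribonval \cite{VG} and Gerber et al.\ \cite{GJPS}, with constants or
exponents that depend on $n$. Ball \cite{BallE} bounded from below the
eigenvalues of the distance matrix of a finite separated Euclidean set; this
corresponds to laws that sit exactly at the centres of our balls. The closest
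relative of Theorem~\ref{T1} that we know is the theorem of Andoni, Krauthgamer
and Razenshteyn \cite{AKR} that a normed space has short sketches if and only if
it embeds into $L^p$ for $p<1$. Their hypothesis is different from ours, and
their proof uses the linear structure.

\begin{remark}
Several ideas below are borrowed. Smoothing a map along a reversible random walk
comes from Ball's Markov cotype \cite{BallM}. The conclusion of
Lemma~\ref{Lthr} is a threshold embedding of $d^{1/2}$ in the sense of
\cite{DLP}, and the summation over scales is Assouad's \cite{Assouad}. The
choice of scales by volume growth and the ordered list of balls in
Section~\ref{Spart} are familiar from random partitions of metric spaces
\cite{CKR,MN}. The Gaussian variables used there are those behind the
characteristic random variables of \cite[Section 5]{Janson}.
\end{remark}

\begin{remark}
Our negative results concern the values of distance covariance and correlation.
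We make no claim about the power of permutation tests in spaces without a
Hilbertian snowflake.
\end{remark}

\section{Some notation}\label{Snot}

Balls $B(x,r)$ are closed, and $\conv$ denotes the convex hull. We give
$\cX\times\cY$ the maximum metric, and write $E^r:=\{z:d(z,E)\le r\}$.
Positive definite is meant in the weak sense.

We use the following facts from \cite{Sch}. A symmetric function $D$ that
vanishes on the diagonal is a kernel distance if and only if
$\sum a_ia_jD(x_i,x_j)\le0$ whenever $\sum a_i=0$. Hence the kernel distances
form a convex cone that is closed under pointwise limits. If $D$ is a kernel
distance, then $e^{-D}$ is positive definite and $D^\beta$ is a kernel distance
for $0<\beta<1$. If $K$ is positive definite and $K(x,x)=1$, then $1-K$ is a
kernel distance.

Let $\norm{\cdot}_K$ be the norm in the reproducing kernel Hilbert space of a
positive definite kernel $K$. We need three standard properties \cite{Aron}.
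\begin{enumerate}
\item[(K1)] If $K(x,y)=\ip{\Phi(x),\Phi(y)}$ and $f=\ip{v,\Phi(\cdot)}$, then
$\norm f_K\le\norm v$.
\item[(K2)] If $CK'-K$ is positive definite, then
$\norm f_{K'}^2\le C\norm f_K^2$.
\item[(K3)] $\norm{\sum_if_ig_i}_{KK'}^2\le
\sum_{i,j}\ip{f_i,f_j}_K\ip{g_i,g_j}_{K'}$.
\end{enumerate}

For a separable Hilbert space $\cH$, let $(\xi\cdot v)_{v\in\cH}$ be centred
jointly Gaussian variables with $\E[(\xi\cdot v)(\xi\cdot w)]=\ip{v,w}$, as in
\cite[Section 5.1]{Janson}.

\section{Two balls}\label{Stwo}

In this section $\cX$ is an arbitrary metric space.

\begin{theorem}\label{T1}
The following are equivalent.
\begin{enumerate}
\item There are $A>2$ and $c>0$ such that for every $\eps>0$ there is a kernel
distance $D$ with $\dcor_D(X,Y)\ge c$ for all $(A,\eps)$-split pairs.
\item There are $A>2$ and a single continuous kernel distance $D$ such that
$\dcor_D(X,Y)\ge1/9$ for all $\eps>0$ and all $(A,\eps)$-split pairs.
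\item $\cX$ has a Hilbertian snowflake.
\item $\cX$ has a kernel distance of order $\gamma$ for every $\gamma\in(0,1)$.
\end{enumerate}
\end{theorem}

We begin with three lemmas. If $(X,Y)$ is split, let
$u_i:=\E(\gf(X)\mid Y=i)$ and let $\Sigma$ be the covariance operator of
$\gf(X)$. Definition~\ref{Ddcov} gives
\begin{equation}\label{dcor2}
\dcor_D(X,Y)=\frac{\norm{u_0-u_1}^2}{4\norm\Sigma_{\mathrm{HS}}},
\end{equation}
where HS indicates the Hilbert--Schmidt norm.

\begin{lemma}\label{Leasy}
Suppose that $\gf(x)\ne\gf(y)$ and
$\norm{\gf(x)-\gf(z)}\le\frac14\norm{\gf(x)-\gf(y)}$ whenever $d(x,z)\le\eps$
and $d(x,y)\ge A\eps$. Then $\dcor_D(X,Y)\ge1/9$ for all $(A,\eps)$-split pairs.
\end{lemma}

\begin{proof}
Let $\ell:=\norm{\gf(x_0)-\gf(x_1)}>0$. Then $\norm{u_0-u_1}\ge\ell/2$.
Moreover, $\gf(X)$ lies within $3\ell/4$ of the midpoint of $\gf(x_0)$ and
$\gf(x_1)$, so $\norm\Sigma_{\mathrm{HS}}\le\operatorname{tr}\Sigma\le
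9\ell^2/16$. Now use \eqref{dcor2}.
\end{proof}

Conversely, a lower bound on the correlation forces convex hulls apart.

\begin{lemma}\label{Lhull}
Suppose that $\dcor_D(X,Y)\ge c$ for all $(A,\eps)$-split pairs, where
$0<c\le1$, and let $\kappa:=9/c$. If $d(x_0,x_1)\ge A\eps$, $B_i:=B(x_i,\eps)$
and $u_i\in\conv\gf(B_i)$, then
\begin{equation}\label{hull}
0<\diam\gf(B_0\cup B_1)\le\kappa\norm{u_0-u_1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $u_i=\int\gf\dd\mu_i$, where $\mu_i$ is a finitely supported probability
measure on $B_i$. Taking $\mu_0,\mu_1$ as the conditional laws of $X$, we see
from \eqref{dcor2} that $m:=\norm{u_0-u_1}>0$.

Let $z\in B_0$ and $\ell:=\norm{\gf(z)-u_0}$. We claim that $\ell\le4m/c$, and
may assume that $\ell\ge2m$. Replace $\mu_0$ by $(1-p)\mu_0+p\delta_z$ with
$p:=m/\ell$. The two means are now at distance at most $2m$. In the direction of
$\gf(z)-u_0$, the new conditional variance given $Y=0$ is at least
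$p(1-p)\ell^2\ge m\ell/2$, so $\norm\Sigma_{\mathrm{HS}}\ge m\ell/4$. Thus
\eqref{dcor2} yields $c\le4m/\ell$, as claimed. The same holds for $B_1$, and
the diameter in \eqref{hull} lies between $m$ and $m+8m/c$.
\end{proof}

Condition \eqref{hull} is weak in two respects. The images of the balls may be
much larger than the gap between them, and their size may vary without bound
over $\cX$. The next lemma removes both defects.

\begin{lemma}\label{Lthr}
Suppose that the conclusion of Lemma~\ref{Lhull} holds for some $\gf$, $A$,
$\eps$ and $\kappa\ge1$. Then there is a kernel distance $\Delta$ on $\cX$ such
that
\begin{align}
\Delta(x,y)&\le\min\bigl\{1,\,512\kappa^6d(x,y)/\eps\bigr\}
 &&\text{for all }x,y,\label{thr1}\\
\Delta(x,y)&\ge(1+8\kappa^4)^{-1}&&\text{if }d(x,y)\ge2A\eps.\label{thr2}
\end{align}
\end{lemma}

\begin{proof}
The hypothesis passes to subsets of $\cX$. By compactness of
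$[0,1]^{\cX\times\cX}$, we may therefore assume that $\cX$ is finite. Call a
pair of points \emph{distant} if their distance is at least $2A\eps$. We may
assume that a distant pair exists, since otherwise $\Delta=0$ will do. Let $\cD$
be the compact convex set of kernel distances with values in $[0,1]$ that
satisfy \eqref{thr2}.

\step1{A local unit of length}
Define
\begin{equation}
R(x):=\min_{(y,z)\text{ distant}}
 \max\bigl\{\norm{\gf(x)-\gf(y)},\norm{\gf(x)-\gf(z)}\bigr\}.
\end{equation}
Then $|R(x)-R(x')|\le\norm{\gf(x)-\gf(x')}$, and
\begin{equation}\label{Rfar}
R(x)\le\norm{\gf(x)-\gf(y)}\qquad\text{if $(x,y)$ is distant}.
\end{equation}
In any distant pair, one of the points is at distance at least $A\eps$ from $x$.
Hence \eqref{hull} shows that $R(x)>0$, and that
$\norm{\gf(x)-\gf(x')}\le\kappa R(x)$ if $d(x,x')\le\eps$. Put
$g(x):=(\gf(x),R(x))\in\cH\oplus\bbR$. For $d(x,x')\le\eps$ we then have
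\begin{equation}\label{Rnear}
\norm{g(x)-g(x')}^2\le2\kappa^2R(x)^2,\qquad
\frac1{2\kappa}\le\frac{R(x')}{R(x)}\le2\kappa.
\end{equation}

\step2{Local averages give elements of $\cD$}
Say that a map $\bar g=(u,t):\cX\to\cH\oplus\bbR$ is a \emph{local average} if
$\bar g(x)\in\conv g(B(x,\eps))$ for every $x$. On $\cH\times(0,\infty)$, the
kernel
\begin{equation}
\frac{2tt'}{t^2+t'^2+\norm{u-u'}^2}
=2\int_0^\infty te^{-\lambda t^2}\,t'e^{-\lambda t'^2}\,
 e^{-\lambda\norm{u-u'}^2}\dd\lambda
\end{equation}
is positive definite and equals 1 on the diagonal. (It is $1/\cosh$ of the
hyperbolic distance.) Consequently, every local average yields a kernel distance
\begin{equation}
\Delta_{\bar g}(x,y):=
\frac{\norm{\bar g(x)-\bar g(y)}^2}{t(x)^2+t(y)^2+\norm{u(x)-u(y)}^2}\in[0,1].
\end{equation}
If $(x,y)$ is distant, then \eqref{Rnear}, \eqref{Rfar} and \eqref{hull} give
\[
t(x)\le2\kappa R(x)\le2\kappa\norm{\gf(x)-\gf(y)}\le2\kappa^2\norm{u(x)-u(y)},
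\]
and likewise for $t(y)$. Thus $\Delta_{\bar g}\in\cD$; in particular $\cD$ is
non-empty. Furthermore, \eqref{Rnear} gives, for all $x$ and $y$,
\begin{equation}\label{Dup}
\Delta_{\bar g}(x,y)\le4\kappa^2\norm{\bar g(x)-\bar g(y)}^2/R(x)^2.
\end{equation}

\step3{A random walk with a budget}
Let $\mathcal N:=\{(x,y):0<d(x,y)\le\eps/4\}$. Outside $\mathcal N$,
\eqref{thr1} holds for every $\Delta\in\cD$, so we may assume that
$\mathcal N\neq\emptyset$. Let $\pi$ be a symmetric probability measure on
$\mathcal N$, and put
\[
a(x,y):=\pi(x,y)/d(x,y),\qquad w(x):=\sum_ya(x,y),
\]
with $a=0$ outside $\mathcal N$. A walker at $x$ with budget $s\in\bbR$ stops if
$s<0$ or $w(x)=0$. Otherwise she picks $y$ with probability $a(x,y)/w(x)$ and
subtracts $d(x,y)$ from her budget; she then moves to $y$ or stays at $x$, with
probability $1/2$ each, and repeats. She stops after a bounded number of steps.

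Let $g_s(x)$ be the expected value of $g$ at her final position. If
$s\le\eps/2$, she never leaves $B(x,\eps)$, so $g_s$ is a local average. If
$(Z_i,S_i)$ are her successive positions and budgets, then $g_{S_i}(Z_i)$ is a
martingale. Let $v_s(x)$ be the expected squared norm of its first increment,
which is 0 if she stops at once, and let
\begin{equation}
U_s(x):=\E\sum_{i\ge0}\frac{v_{S_i}(Z_i)}{R(Z_i)^2},\qquad(Z_0,S_0)=(x,s).
\end{equation}
Martingale increments are orthogonal, so $\E\sum_iv_{S_i}(Z_i)$ is the variance
of $g$ at the final position. For $s\le\eps/2$ this is at most
$2\kappa^2R(x)^2$, by \eqref{Rnear}. A second use of \eqref{Rnear} gives
\begin{equation}\label{U}
0\le U_s(x)\le8\kappa^4\quad(s\le\eps/2),\qquad U_s(x)=0\quad(s<0).
\end{equation}

Write $d=d(x,y)$ inside sums. For $s\ge0$, conditioning on the first step yields
\[
w(x)U_s(x)=\frac{w(x)v_s(x)}{R(x)^2}
 +\sum_ya(x,y)\frac{U_{s-d}(x)+U_{s-d}(y)}2 .
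\]
We sum over $x$, use the symmetry of $a$, and integrate over $s$. By \eqref{U},
\begin{align}
\int_0^{\eps/2}\sum_x\frac{w(x)v_s(x)}{R(x)^2}\dd s
&=\sum_{x,y}a(x,y)\int_0^{\eps/2}\bigl(U_s(x)-U_{s-d}(x)\bigr)\dd s\notag\\
&=\sum_{x,y}a(x,y)\int_{\eps/2-d}^{\eps/2}U_s(x)\dd s\le8\kappa^4.\label{flux}
\end{align}
On the other hand, the variance due to the coin toss alone shows that, for
$s\ge0$,
\[
w(x)v_s(x)\ge\frac14\sum_ya(x,y)\norm{g_{s-d}(x)-g_{s-d}(y)}^2 .
\]
As $s$ runs through $[0,\eps/2]$, $s-d$ covers $[0,\eps/4]$. Hence \eqref{flux}
implies
\[
\int_0^{\eps/4}\sum_{x,y}a(x,y)\frac{\norm{g_s(x)-g_s(y)}^2}{R(x)^2}\dd s
\le32\kappa^4 .
\]
Choose $s\in[0,\eps/4]$ such that the integrand is at most $128\kappa^4/\eps$.
By \eqref{Dup}, the element $\Delta=\Delta_{g_s}$ of $\cD$ satisfies
\begin{equation}\label{avg}
\sum_{(x,y)\in\mathcal N}\pi(x,y)\frac{\Delta(x,y)}{d(x,y)}
\le\frac{512\kappa^6}\eps .
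\end{equation}

\step4{Duality}
The left-hand side of \eqref{avg} is bilinear in $\pi$ and $\Delta$, and is
unchanged when $\pi$ is symmetrized. By the minimax theorem, a single
$\Delta\in\cD$ satisfies \eqref{avg} for all probability measures $\pi$ on
$\mathcal N$. Point masses give \eqref{thr1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The implications (iv)$\implies$(iii) and (ii)$\implies$(i) are trivial.

(iii)$\implies$(ii): If $D$ satisfies \eqref{order}, then $D$ is continuous, and
Lemma~\ref{Leasy} applies for every $\eps$ when $A^{\gamma/2}\ge4\Lambda$.

(i)$\implies$(iv): We may assume $c\le1$. For $i\in\mathbb Z$, apply
Lemmas~\ref{Lhull} and~\ref{Lthr} with $2A\eps=2^i$. This gives kernel distances
$\Delta_i\le\min\{1,C2^{-i}d\}$ such that $\Delta_i\ge c'$ where $d\ge2^i$, with
$C$ and $c'>0$ independent of $i$. Let
\begin{equation}
D:=\sum_{i\in\mathbb Z}2^{i\gamma}\Delta_i .
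\end{equation}
If $2^j\le d(x,y)<2^{j+1}$, then, since $0<\gamma<1$,
\[
c'2^{j\gamma}\le D(x,y)\le\sum_{i\le j}2^{i\gamma}
 +C2^{j+1}\sum_{i>j}2^{i(\gamma-1)}\le C'2^{j\gamma}.
\]
Thus $D$ is a kernel distance of order $\gamma$.
\end{proof}

\subsection{Consequences}

A map $\gf$ into a Hilbert space is a \emph{coarse embedding} if
$\omega_1(d(x,y))\le\norm{\gf(x)-\gf(y)}\le\omega_2(d(x,y))$ for some finite
non-decreasing functions $\omega_1,\omega_2$ with $\omega_1(t)\to\infty$ as
$t\to\infty$. Randrianarivony \cite{Ran} proved that a Banach space has a coarse
embedding into Hilbert space if and only if it is linearly isomorphic to a
subspace of $L^0$, the space of random variables on some probability space with
convergence in probability.

\begin{corollary}\label{CBanach}
A Banach space has a Hilbertian snowflake if and only if it is linearly
isomorphic to a subspace of $L^0$. If it is not, then for every kernel distance
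$D$, every $A>2$ and every $\eps>0$,
\begin{equation}\label{inf0}
\inf\bigl\{\dcor_D(X,Y):(X,Y)\text{ is $(A,\eps)$-split}\bigr\}=0.
\end{equation}
\end{corollary}

\begin{proof}
If the infimum is positive for some $D$, $A$ and $\eps$, then dilations show
that Theorem~\ref{T1}(i) holds, so there is a Hilbertian snowflake. A Hilbertian
snowflake gives a coarse embedding. Finally, a coarse embedding makes the
infimum positive for $\eps=1$ and large $A$, by Lemma~\ref{Leasy}. The three
properties are thus equivalent, and \cite{Ran} completes the proof.
\end{proof}

\begin{example}\label{Espaces}
Metric spaces of negative type have Hilbertian snowflakes. So do $L^p[0,1]$ for
$1\le p\le2$ \cite{Sch} and all doubling metric spaces \cite{Assouad}, for
instance all compact connected Riemannian manifolds.

For $2<p<\infty$, $\ell^p$ has no coarse embedding into Hilbert space \cite{JR}.
Hence \eqref{inf0} holds in $\ell^p$, and in the spaces $L^p[0,1]$,
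$L^\infty[0,1]$ and $C[0,1]$, which contain it.

The Wasserstein space of order $p\in(1,\infty)$ over $\bbR^3$ has no Hilbertian
snowflake either. Indeed, it contains $(F,d^{1/p})$, up to scaling and
distortion 2, for every finite metric space $F$ \cite{ANN}. By compactness, a
Hilbertian snowflake of it would therefore give one of $\ell^4$.
\end{example}

An injective map $\gf$ is \emph{quasisymmetric} if there is a homeomorphism
$\omega$ of $[0,\infty)$ such that $d(x,z)\le t\,d(x,y)$ implies
$\norm{\gf(x)-\gf(z)}\le\omega(t)\norm{\gf(x)-\gf(y)}$. Spaces that have such
maps into Hilbert space are studied in \cite{Naor,CNR}. We do not know whether
the following description of them has been noted before.

\begin{corollary}\label{Cqs}
A metric space $(\cX,d)$ has a quasisymmetric embedding into Hilbert space if
and only if $(\cX,d^\theta)$ has a bi-Lipschitz embedding into Hilbert space for
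every $\theta\in(0,1/2)$.
\end{corollary}

\begin{proof}
Given a quasisymmetric embedding, choose $A>2$ with $\omega(1/A)\le1/4$.
Lemma~\ref{Leasy} yields Theorem~\ref{T1}(i), and hence (iv). Conversely, a
bi-Lipschitz embedding of $(\cX,d^\theta)$ is quasisymmetric on $(\cX,d)$.
\end{proof}

\begin{problem}
Does every metric space with a Hilbertian snowflake have a kernel distance of
order exactly 1?
\end{problem}

\section{Partitions of unity}\label{Spart}

In this section $\cX$ is separable, $0<\beta<1$, and $D=D_0^\beta$, where $D_0$
is a continuous kernel distance that is positive off the diagonal. Let
$\gf:\cX\to\cH$ satisfy \eqref{kd}, with $\cH$ separable. All balls in this
section are taken in the metric $\varrho:=D^{1/2}$. For $t>0$, let
\begin{equation}
K_t:=e^{-tD/2},
\end{equation}
and let $\cG_t$ be its reproducing kernel Hilbert space, with norm
$\norm\cdot_t$. The constants $C,C_1,\dots$ are at least 1 and depend only on
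$\beta$.

We shall construct an approximate partition of unity near an arbitrary set of
$N$ points, at a cost of only $N^\delta$ in squared norm.

\begin{theorem}\label{Tpart}
There is $b_0=b_0(\beta)$, and for every $\delta>0$ there is
$A_0=A_0(\beta,\delta)$, with the following property. Let $Z\subseteq\cX$ have
$N$ points, and let $r>0$ and $0<\eta<1$. Then there are continuous functions
$f_z\ge0$, $z\in Z$, with $\sum_zf_z\le1$, such that
\begin{equation}\label{part1}
\sum_{z:\,\varrho(x,z)\le r}f_z(x)\ge1-\eta
\qquad\text{whenever }\varrho(x,Z)\le r/A_0,
\end{equation}
and, for all real $a_z$,
\begin{equation}\label{part2}
\Bigl\lVert\sum_za_zf_z\Bigr\rVert_{1/r^2}^2
\le A_0N^\delta\eta^{-b_0}\sum_za_z^2.
\end{equation}
\end{theorem}

The assumption $\beta<1$ enters through the following lemma.

\begin{lemma}\label{Lstable}
\begin{enumerate}
\item If $0<s\le t$, then $\norm f_s^2\le C(t/s)\norm f_t^2$ for $f\in\cG_t$.
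\item If $\sum_ia_i=0$, then
$\sum_{i,j}a_ia_jK_t(x_i,x_j)\le Ct\norm{\sum_ia_i\gf(x_i)}^2$.
\item For $z\in\cX$ and $\rho>0$, there is $v\in\cH$ with $\norm v\le C_1/\rho$
and
\begin{equation}\label{bump}
\bigl(1+\varrho(x,z)^2/\rho^2\bigr)^{1/4}=1+\ip{v,\gf(x)-\gf(z)},
\qquad x\in\cX.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $p$ be the density of the positive stable law with Laplace transform
$e^{-\lambda^\beta}$. It is continuous, positive on $(0,\infty)$ and unimodal,
$p(0+)=0$, and $q(u):=u^{1+\beta}p(u)$ has a finite positive limit as
$u\to\infty$; see \cite[Chapter 2]{Zol}. Thus $q$ increases up to the mode of
$p$, and after that is bounded above and away from 0. Hence $q(u)\le Cq(u')$ for
$u\le u'$. Now
\[
K_t=\frac t2\int_0^\infty e^{-uD_0}\,q\bigl((2/t)^{1/\beta}u\bigr)\,
 u^{-1-\beta}\dd u,
\]
and every $e^{-uD_0}$ is positive definite. Therefore $C(t/s)K_s-K_t$ is
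positive definite, and (K2) applies.

(ii): By what was just shown, the sum is at most
$C(t/s)\sum a_ia_j(K_s(x_i,x_j)-1)$. Let $s\to0$, and note that
$-\frac12\sum a_ia_jD(x_i,x_j)=\norm{\sum a_i\gf(x_i)}^2$.

(iii): Let $h(x)$ be the left-hand side of \eqref{bump}. Then
\[
h(x)=1+\frac1{4\Gamma(3/4)}\int_0^\infty
 \bigl(1-K_{2u/\rho^2}(x,z)\bigr)e^{-u}u^{-5/4}\dd u .
\]
Let $\sum a_i=0$. Since $\norm{K_t(\cdot,z)}_t=1$, part (ii) and the
Cauchy--Schwarz inequality give
$|\sum a_iK_t(x_i,z)|\le(Ct)^{1/2}\norm{\sum a_i\gf(x_i)}$. As
$e^{-u}u^{-3/4}$ is integrable, it follows that
$|\sum a_ih(x_i)|\le C_1\rho^{-1}\norm{\sum a_i\gf(x_i)}$. The Riesz
representation theorem provides $v$.
\end{proof}

Say that a function $\psi$ on $\cX$ is \emph{$s$-tame} if
$\norm{\psi K_s(\cdot,z)}_s\le1$ for every $z\in\cX$. By (K3), the product of an
$s$-tame and a $t$-tame function is $(s+t)$-tame. The constant 1 is $t$-tame for
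every $t$, so an $s$-tame function is also $t$-tame for every $t\ge s$.

\begin{lemma}\label{Ltame}
Let $v_1,\dots,v_n\in\cH$, let $E\subseteq\bbR^n$ be a Borel set, and let $s>0$.
Then the following function is $s$-tame:
\[
\psi(x):=\P\Bigl(\bigl(\ip{v_j,\gf(x)}+s^{-1/2}\xi\cdot v_j\bigr)_{j=1}^n
 \in E\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $z$, let $I$ be the indicator of the event that defines $\psi(z)$, and put
\[
\Phi(x):=\exp\bigl(s^{1/2}\xi\cdot(\gf(x)-\gf(z))-sD(x,z)\bigr).
\]
A direct calculation gives $\E[\Phi(x)\Phi(y)]=K_s(x,y)$, and the
Cameron--Martin formula gives $\psi(x)K_s(x,z)=\E[I\Phi(x)]$. Apply (K1) in
$L^2(\P)$.
\end{proof}

\begin{lemma}\label{Lnets}
Let $Z\subseteq\cX$ have $N$ points, let $L\ge1$ be an integer, and let
$\rho_k:=r\lambda^{-k}$ with $\lambda\ge2$. There are disjoint sets
$Z_1,\dots,Z_L\subseteq Z$ such that
\begin{enumerate}
\item every point of $Z$ is within $\rho_k$ of $Z_k$ for some $k$;
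\item every ball of radius $\rho_{k-1}/8$ contains at most $N^{1/L}$ points of
$Z_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_k(z):=|Z\cap B(z,\rho_k/2)|$. Since $n_0(z)/n_L(z)\le N$, we may assign to
each $z\in Z$ a level $k\in\{1,\dots,L\}$ with $n_{k-1}(z)\le N^{1/L}n_k(z)$.
Let $Z_k$ be a maximal set of points of level $k$ with mutual distances greater
than $\rho_k$. Then (i) holds.

Suppose that $z_1,\dots,z_q\in Z_k$ lie in a ball of radius $\rho_{k-1}/8$. The
sets $Z\cap B(z_i,\rho_k/2)$ are disjoint, and their union $W$ is contained in
every $B(z_i,\rho_{k-1}/2)$. Hence $|W|=\sum_in_k(z_i)\ge qN^{-1/L}|W|$, which
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tpart}]
Let $L$ be a positive integer, to be chosen at the end. Apply Lemma~\ref{Lnets}
with $\lambda:=32(L+9)$, and put
\begin{equation}\label{m}
m:=\bigl\lceil\log\bigl((L+2)N^{1/L}/\eta\bigr)\bigr\rceil,
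\qquad s_k:=2C_1^2m/\rho_k^2 .
\end{equation}
Note that $N^{1/L}\le e^m$. We let $f_z:=0$ if $z$ belongs to no $Z_k$.

\step1{Noisy balls}
For $z\in Z_k$, let $h_z$ be the function and $v_z$ the vector in \eqref{bump},
with $\rho=\rho_k$. Let $\xi_1,\dots,\xi_L$ be independent copies of $\xi$. Say
that $z\in Z_k$ \emph{claims} $x$ if
\begin{equation}\label{claim}
h_z(x)+s_k^{-1/2}\xi_k\cdot v_z\le3 .
\end{equation}
List first the points of $Z_1$, then those of $Z_2$, and so on. Let $\psi_z(x)$
be the probability that $z$ is the first point in the list that claims $x$. Then
$\sum_z\psi_z\le1$. For $z\in Z_k$, $\psi_z$ is a product of $k$ probabilities,
one for each of $\xi_1,\dots,\xi_k$, and each has the form in Lemma~\ref{Ltame}.
Since $s_1+\dots+s_k\le2s_k$, it follows that $\psi_z$ is $2s_k$-tame.

The noise in \eqref{claim} has variance at most $1/(2m)$, so each of its tails
at height $u$ has probability at most $e^{-mu^2}$. Let $z\in Z_k$ and
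$\varrho(x,z)=T\rho_k$. If $T\le2$, then $h_z(x)<2$, and $z$ claims $x$ with
probability at least $1-e^{-m}$. If $T\ge36$, then $h_z(x)-3\ge T^{1/2}/2$, and
$z$ claims $x$ with probability at most $e^{-mT/4}$. By Lemma~\ref{Lnets}(ii),
at most $N^{1/L}$ points of $Z_k$ have $T\le\lambda/8=4(L+9)$. Thus the
probability that $x$ is claimed by some $z\in Z_k$ with $T>36$ is at most
\[
N^{1/L}e^{-9m}+Ne^{-m(L+9)}\le e^{-m}.
\]
If $\varrho(x,Z)\le\rho_L$, then $x$ is within $2\rho_k$ of some $Z_k$, by
Lemma~\ref{Lnets}(i). Consequently, for such $x$,
\begin{equation}\label{psi}
\sum_{k=1}^L\ \sum_{z\in Z_k:\,\varrho(x,z)\le36\rho_k}\psi_z(x)
\ge1-(L+1)e^{-m}.
\end{equation}

\step2{Cutting off}
Let $\tau_k:=\frac12(36\rho_k)^{-2}$ and $n:=C_2m$, where the integer $C_2\ge4$
is so large that $n\tau_k\ge3s_k$. Define the polynomial
\[
\chi(p):=\sum_{j=n}^{2n}\binom{2n}jp^j(1-p)^{2n-j}=:\sum_{j=n}^{2n}c_jp^j .
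\]
Then $\sum_j|c_j|\le9^n$ and $0\le\chi\le1$ on $[0,1]$. Hoeffding's inequality
gives $\chi(p)\ge1-e^{-n/4}\ge1-e^{-m}$ for $3/4\le p\le1$. For $z\in Z_k$, let
\begin{equation}\label{fz}
f_z:=\psi_z\,\chi\bigl(K_{\tau_k}(\cdot,z)\bigr)
=\sum_{j=n}^{2n}c_j\,\psi_zK_{j\tau_k}(\cdot,z).
\end{equation}
Thus $0\le f_z\le\psi_z$. If $\varrho(x,z)\le36\rho_k$, then
$K_{\tau_k}(x,z)\ge e^{-1/4}>3/4$. Since $36\rho_k\le r$ and
$(L+2)e^{-m}\le\eta$, \eqref{psi} implies \eqref{part1}, provided
$A_0\ge\lambda^L$.

\step3{The norm}
Fix $k$ and $j\in[n,2n]$, and let $t:=j\tau_k\ge3s_k$. For $z\in Z_k$, write
\[
\psi_zK_t(\cdot,z)=\bigl(\psi_zK_{t-s_k}(\cdot,z)\bigr)\,K_{s_k}(\cdot,z).
\]
The first factor has norm at most 1 in $\cG_{t-s_k}$, because $\psi_z$ is
$(t-s_k)$-tame. By Lemma~\ref{Lnets}(ii), the row sums of the symmetric matrix
$(K_{s_k}(z,z'))_{z,z'\in Z_k}$ are at most
\[
N^{1/L}+N\exp\bigl(-s_k(\rho_{k-1}/8)^2/2\bigr)\le N^{1/L}+Ne^{-mL}\le2N^{1/L}.
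\]
Hence (K3) gives
\[
\Bigl\lVert\sum_{z\in Z_k}a_z\psi_zK_t(\cdot,z)\Bigr\rVert_t^2
\le\sum_{z,z'\in Z_k}|a_z||a_{z'}|K_{s_k}(z,z')
\le2N^{1/L}\sum_{z\in Z_k}a_z^2 .
\]
We have $1\le tr^2\le n\lambda^{2L}$. Lemma~\ref{Lstable}(i), \eqref{fz} and the
triangle inequality therefore yield
\[
\Bigl\lVert\sum_za_zf_z\Bigr\rVert_{1/r^2}^2
\le CL\lambda^{2L}\,n81^n\,N^{1/L}\sum_za_z^2 .
\]
In particular $f_z\in\cG_{1/r^2}$, so $f_z$ is continuous. Let $b_0:=6C_2$. By
\eqref{m},
\[
n81^n\le e^{6n}=e^{b_0m}\le\bigl(e(L+2)N^{1/L}/\eta\bigr)^{b_0}.
\]
Since $b_0$ does not depend on $L$, we may take
$L:=\lceil(b_0+1)/\delta\rceil$, and \eqref{part2} follows.
\end{proof}

\section{Stability}\label{Sstab}

Let $\cX$ and $\cY$ be separable. Call a kernel distance \emph{regular of order
$\gamma$} if it satisfies \eqref{order} and equals $D_0^\beta$ for some kernel
distance $D_0$ and some $\beta\in(0,1)$. By Theorem~\ref{T1}, a space with a
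Hilbertian snowflake has regular kernel distances of every order $\gamma<1$. The
distance $d^\alpha$ is regular of order $\alpha$, with $\Lambda=1$, in a Hilbert
space if $0<\alpha<2$ (take $\beta=\alpha/2$), and in any metric space of
negative type if $0<\alpha<1$ (take $\beta=\alpha$). Since $\beta$ and $\Lambda$
may be increased, we can use the same values for $\cX$ and $\cY$.

Let $Y'$ be a copy of $Y$ that is independent of $X$. For $r>0$ and $0<\eta<1$,
say that $(X,Y)$ is \emph{$(r,\eta)$-dependent} if there is a Borel set
$E\subseteq\cX\times\cY$ with
\begin{equation}\label{dep}
\P\bigl((X,Y)\in E\bigr)>\P\bigl((X,Y')\in E^r\bigr)+\eta .
\end{equation}
For example, this holds with $r=\eta$ when the Prohorov distance between the two
laws exceeds $\eta$. Let $N(X;\eps,\eta)$ be the least number of balls of radius
$\eps$ whose union contains $X$ with probability at least $1-\eta$. It is finite
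by separability.

\begin{theorem}\label{T2}
Let $D$ and $D'$ be regular kernel distances of order $\gamma$ on the separable
metric spaces $\cX$ and $\cY$, and put
\[
D_r:=1-e^{-D/r^\gamma},\qquad D'_r:=1-e^{-D'/r^\gamma}.
\]
There is $b=b(\beta)$, and for every $\delta>0$ there is
$A=A(\beta,\gamma,\Lambda,\delta)$, such that the following holds. If $(X,Y)$ is
$(r,\eta)$-dependent and
\[
N:=N(X;r/A,\eta/16),\qquad M:=N(Y;r/A,\eta/16),
\]
then
\begin{equation}\label{t2a}
\dcov_{D_r,D'_r}(X,Y)\ge A^{-1}\eta^b(NM)^{-1-\delta}.
\end{equation}
If furthermore $\E d(X,x)^\gamma+\E d(Y,y)^\gamma<\infty$ for some $x$ and $y$,
then
\begin{equation}\label{t2b}
\dcov_{D,D'}(X,Y)\ge A^{-1}r^{2\gamma}\eta^b(NM)^{-1-\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{Spart}, with primes for objects on $\cY$.
The constants $A_1,A_2,A_3$ depend only on $\beta,\gamma,\Lambda,\delta$. Let
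$t:=2r^{-\gamma}$, so that $D_r=1-K_t$, and let $\Phi(x):=K_t(\cdot,x)\in\cG_t$.
Let $\sigma$ be the law of $(X,Y)$ minus the law of $(X,Y')$. Since
$D_r(x,x')=\frac12\norm{\Phi(x)-\Phi(x')}_t^2$, \eqref{dcov} reads
\begin{equation}\label{Gamma}
\dcov_{D_r,D'_r}(X,Y)=\norm\Gamma^2,
\qquad\Gamma:=\int\Phi(x)\otimes\Phi'(y)\dd\sigma(x,y).
\end{equation}

Let $\eta_1:=\eta/16$ and $r_1^2:=r^\gamma/(2^{\gamma+1}\Lambda)$. By
\eqref{order}, $\varrho\le r_1$ implies $d\le r/2$; and $d\le r/A$ implies
$\varrho\le r_1/A_0$, provided $A\ge A_1$. Let $Z$ and $Z'$ be the centres of the
$N$ and $M$ covering balls, and let $G$ and $G'$ be the unions of these balls.
Apply Theorem~\ref{Tpart} to $Z$ and to $Z'$, with $r_1$ and $\eta_1$, to obtain
functions $f_z$ and $f'_w$. Define
\[
c_{zw}:=\int f_z(x)f'_w(y)\dd\sigma(x,y)=\ip{f_z\otimes f'_w,\Gamma}.
\]
We have $1/r_1^2=2^\gamma\Lambda t$. By \eqref{part2} and
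Lemma~\ref{Lstable}(i), the operator $T:(a_z)\mapsto\sum a_zf_z$ from
$\ell^2(Z)$ to $\cG_t$ satisfies $\norm T^2\le A_2N^\delta\eta^{-b_0}$, and
similarly for $T'$. The matrix $(c_{zw})$ equals $(T\otimes T')^*\Gamma$, and
thus
\begin{equation}\label{bessel}
\sum_{z,w}c_{zw}^2\le A_2^2(NM)^\delta\eta^{-2b_0}\norm\Gamma^2 .
\end{equation}

Now let $E$ satisfy \eqref{dep}, let $J:=(Z\times Z')\cap E^{r/2}$, and put
\[
F(x,y):=\sum_{(z,w)\in J}f_z(x)f'_w(y)\in[0,1].
\]
Let $(x,y)\in G\times G'$. By \eqref{part1}, the pairs $(z,w)$ within distance
$r/2$ of $(x,y)$ carry a total weight $\sum f_z(x)f'_w(y)\ge1-2\eta_1$. All of
these pairs belong to $J$ if $(x,y)\in E$, and none does if $(x,y)\notin E^r$.
Hence $F\ge1-2\eta_1$ in the first case and $F\le2\eta_1$ in the second. Each of
$(X,Y)$ and $(X,Y')$ lies outside $G\times G'$ with probability at most
$2\eta_1$, so \eqref{dep} gives
\[
\sum_{(z,w)\in J}c_{zw}=\E F(X,Y)-\E F(X,Y')\ge\eta-8\eta_1=\eta/2 .
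\]
By the Cauchy--Schwarz inequality and \eqref{bessel},
\begin{equation}\label{low}
\norm\Gamma^2\ge(2A_2)^{-2}\eta^{2+2b_0}(NM)^{-1-\delta}.
\end{equation}
This proves \eqref{t2a}, with $b:=2+2b_0$, if $A$ is large enough.

Finally, Lemma~\ref{Lstable}(ii) shows that there is a linear operator
$V:\cH\to\cG_t$ with $\norm V^2\le Ct$ such that $\Phi(x)-V\gf(x)$ does not
depend on $x$. There is a similar operator $V'$ for $\cY$. The marginals of
$\sigma$ vanish, so under the moment condition,
\[
\Gamma=(V\otimes V')\int\gf(x)\otimes\gf'(y)\dd\sigma(x,y).
\]
Hence $\norm\Gamma^2\le A_3r^{-2\gamma}\dcov_{D,D'}(X,Y)$, and \eqref{t2b}
follows from \eqref{low}, again for $A$ large enough.
\end{proof}

\begin{remark}
Since $\Phi$ and $\Phi'$ take values in unit spheres, the empirical version of
$\Gamma$ in \eqref{Gamma}, based on $n$ observations, has mean square error
$O(1/n)$ uniformly over all laws. Thus \eqref{t2a} shows that
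$O\bigl(\eta^{-b}(NM)^{1+\delta}\bigr)$ observations suffice for the empirical
distance covariance to tell an $(r,\eta)$-dependent pair from an independent
one, with any fixed error probability.
\end{remark}

\section{Optimality}\label{Sopt}

We first note that the hypothesis on the spaces in Theorem~\ref{T2} cannot be
weakened, whatever bounded kernel distances are used in \eqref{t2a}.

\begin{example}\label{Ehyp}
Let $\cX$ be any metric space and let $\cY=\bbR$. Suppose that there are $A$ and
$c>0$, and for every $r$ some kernel distances $D_r,D_r'\le1$, such that
$\dcov_{D_r,D_r'}\ge c$ for all $(r,1/3)$-dependent pairs in which each variable
takes finitely many values, lying in two balls of radius $r/A$.

If $(X,Y)$ is $(A+3,r/A)$-split, then $(X,2rY)$ is such a pair: with $E$ equal
to its support, the two probabilities in \eqref{dep} are 1 and $1/2$. A kernel
distance bounded by 1 gives
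$\dcov(X,X)\le(2\operatorname{tr}\Sigma)^2\le1$, and all non-zero kernel
distances on two points give the same correlation. Hence
$\dcor_{D_r}(X,Y)\ge c$, and $\cX$ has a Hilbertian snowflake by
Theorem~\ref{T1}.
\end{example}

Next, no choice of bounded kernel distances gives a power of $NM$ better than
$-1$.

\begin{example}\label{Eexp}
Let $N$ and $M$ be even. Let $x_1,\dots,x_N\in\cX$ have mutual distances greater
than $r$, and likewise $y_1,\dots,y_M\in\cY$. Given signs $\zeta_{kl}=\pm1$, let
\[
\P(X=x_i,\,Y=y_j):=
\frac{1+(-1)^{i+j}\zeta_{\lceil i/2\rceil,\lceil j/2\rceil}}{NM}.
\]
The marginals are uniform and the support is half of the grid, so $(X,Y)$ is
$(r,1/3)$-dependent. For any kernel distances, the average of
$\dcov_{D,D'}(X,Y)$ over all choices of signs is, by \eqref{dcov},
\[
\frac4{(NM)^2}\sum_{k=1}^{N/2}\sum_{l=1}^{M/2}
D(x_{2k-1},x_{2k})\,D'(y_{2l-1},y_{2l}).
\]
If $D,D'\le1$, some choice therefore gives $\dcov_{D,D'}(X,Y)\le1/(NM)$.
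Similarly, if $(e_i)$ is the standard basis of $\ell^2$ and $x_i=y_i=re_i$, some
choice gives $\dcov_\alpha(X,Y)\le2^\alpha r^{2\alpha}/(NM)$.
\end{example}

Finally, we use independent noise in additional coordinates, as in
\cite[Example 6.10]{Janson}, to show that \eqref{t2b} fails for $\delta=0$.

\begin{example}\label{Edelta}
Fix $\alpha\in(0,2)$ and $A\ge1$. Let $k$ be large and $r:=k^{1/2}/2$. By the
Gilbert--Varshamov bound, there is a linear code
$\mathcal C\subseteq\{0,1\}^k$ with minimum Hamming distance greater than $k/4$
and with $N\ge2^{c_0k}$ words, where $c_0>0$ is an absolute constant. Let $\chi$
be a non-trivial character of the group $\mathcal C$. Let $X_0$ be uniform on
$\mathcal C$, let $I$ be independent of $X_0$ and uniform on $\{1,\dots,n\}$,
and put
\[
X:=\bigl(X_0,(r/A)e_I\bigr)\in\bbR^k\oplus\ell^2,\qquad Y:=r\chi(X_0)\in\bbR .
\]
Then $(X,Y)$ is $(r,1/3)$-dependent, $X$ lies in $N$ balls of radius $r/A$, and
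$Y$ takes two values. The identity
$u^{\alpha/2}=c_\alpha\int_0^\infty(1-e^{-tu})t^{-1-\alpha/2}\dd t$ gives
\begin{equation}\label{code}
\dcov_\alpha(X,Y)=c'_\alpha r^\alpha\int_0^\infty Q_\chi(t)
\Bigl(\frac1n+\frac{n-1}ne^{-tk/(2A^2)}\Bigr)\frac{\mathrm dt}{t^{1+\alpha/2}},
\end{equation}
where $Q_\chi(t):=\E[\chi(X_0)e^{-t\norm{X_0}^2}]$.

Let $W\in\{0,1\}^k$ have independent coordinates with
$\P(W_i=1)=(1-e^{-t})/2\le t$. Then $Q_\chi(t)$ is the probability that the
character $x\mapsto(-1)^{W\cdot x}$ of $\mathcal C$ equals $\chi$. In
particular, $Q_\chi\ge0$, and the sum of $Q_\chi(t)$ over all $N$ characters is
1. If $c_1>0$ is a small enough absolute constant, at most $N/4$ characters,
among them the trivial one, arise from vectors of weight at most $c_1k$. For the
others, $Q_\chi(t)\le2^kt^{c_1k}$ when $t\le1$.

Choose $t_0\in(0,1)$ with $t_0^{c_1}\le1/8$. For the latter characters, the
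interval $(0,t_0)$ contributes $O(4^{-k})=O(N^{-2})$ to the integral in
\eqref{code}. By Markov's inequality, one of them also satisfies
$\int_{t_0}^\infty Q_\chi(t)t^{-1-\alpha/2}\dd t=O(1/N)$. For this $\chi$ and
large $n$ we obtain, since $N\le2^k$,
\begin{equation}
\dcov_\alpha(X,Y)=O\bigl(r^\alpha N^{-1-t_0/(2A^2)}\bigr),\qquad k\to\infty.
\end{equation}
Hence \eqref{t2b} can hold for $\dcov_\alpha$ in Hilbert space only if
$\delta\ge t_0/(2A^2)$.
\end{example}

Thus $A$ has to grow at least like $\delta^{-1/2}$ as $\delta\to0$, while our
proof gives $A=\exp\bigl(O(\delta^{-1}\log\delta^{-1})\bigr)$. We have not tried
to optimize $b$.

\begin{problem}
For $\dcov_\alpha$ in Hilbert space, can $A$ in Theorem~\ref{T2} be taken
polynomial in $1/\delta$? What is the infimum of the admissible exponents $b$?
\end{problem}

\end{document}
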